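# The price of unknown noise correlations in distributed control with multiplicative uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies networks of linear systems with multiplicative noise. The conditional mean and variance of each local noise are known, while the dependence between the noises is unknown and may change with the past. A convex design with a block-diagonal noise multiplier guarantees mean-square stability in this setting. We prove a converse. If $M$ subsystems of dimension at most $r$ are noisy, then no controller, even a nonlinear and centralized one, tolerates more than $O(r+\log M)$ times the noise variance certified by this design. The same factor applies to finite-horizon quadratic costs and to the variances used for constraint tightening. The order is sharp for $M\ge r^2$. The logarithm has two separate causes: the certificate can lose it on a network without inputs, and linear feedback can lose it against nonlinear feedback. Approximating the exact noise threshold within any constant factor is NP-hard.

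## 1 Introduction

Distributed Model Predictive Control (MPC) of an uncertain network needs a stabilizing feedback, a terminal cost and variance bounds for the chance constraints. Mark and Liu [1] construct these ingredients for linear subsystems with multiplicative noise, building on [2, 3]. Each local noise has a known variance, and different local noises are only assumed to be uncorrelated. Their design uses block-diagonal matrices and gives sufficient conditions. This leaves open how close a convex design based on local noise statistics can come to the best possible controller.

If the joint covariance of the noises given the past is known, mean-square stabilizability has an exact threshold, which linear feedback attains [4, 5]. Exact stability tests are available for independent channels [6] and for known correlations [7]. In [8], the covariance is only known to lie below a given matrix. A matrix that dominates all $M\times M$ correlation matrices has trace at least $M^2$, so that approach would inflate the average variance by a factor $M$ here. For additive noise, linear or affine policies remain optimal under several kinds of distributional ambiguity [9, 10].

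In deterministic robust control, the gap between the structured singular value and its diagonal scaling bound is unbounded [11], and nonlinear feedback can outperform linear feedback [12]. A logarithmic relaxation gap is known for the static problem of maximizing a quadratic form over an intersection of centered ellipsoids [13].

In this paper, we determine the worst-case order of the loss when the dependence between the noises is arbitrary. Consider three noise levels:

- $\sigma_{\rm sep}$ is the largest level certified by a linear matrix inequality (LMI) with a separable multiplier.
- $\sigma_{\rm lin}$ is the largest level tolerated by a linear controller.
- $\sigma_{\rm opt}$ is the largest level tolerated by any controller.

For scalar subsystems, $M$ of which are noisy, we prove

$$\sigma_{\rm sep}^2\le\sigma_{\rm lin}^2\le\sigma_{\rm opt}^2\le e(1+2\ln M)\,\sigma_{\rm sep}^2 .$$

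We also show that each of the first two inequalities can lose a factor of order $\ln M$, although the product of the two losses never exceeds that order. The upper bound comes from a single noise process that defeats every controller. Its components are white, Gaussian and mutually uncorrelated, as required in [1].

Section 2 fixes the model. Section 3 contains the synthesis and its converse, and Section 4 treats costs and chance constraints. Section 5 gives the matching examples. The longer proofs are collected in the appendix.

### Notation

Inequalities between symmetric matrices refer to the semidefinite order. We write $\|x\|_P^2=x^\top Px$, and $S^\dagger$ is the pseudoinverse of $S$. Blocks always correspond to subsystems, so $G_i$ is a block row of $G$ and $\Pi_{ii}$ is a diagonal block of $\Pi$. For a scalar random variable, $\|X\|_p=\mathbb E\{|X|^p\}^{1/p}$. The sum of the absolute entries of a vector $y$ is $|y|_1$.

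## 2 Distributed systems and noise thresholds

### 2.1 Problem setup

Subsystem $i\in\mathcal N$ has state $x_i\in\mathbb R^{n_i}$, input $u_i$ and neighborhood $\mathcal N_i$. We use the model of [1] with a noise level $\sigma>0$:

$$x_i(k+1)=A_{\mathcal N_i}x_{\mathcal N_i}(k)+B_iu_i(k)+\sigma\,[C_{\mathcal N_i}x_{\mathcal N_i}(k)+D_iu_i(k)]\,w_i(k).$$

With $W=\operatorname{diag}(w_iI_{n_i})$, the network reads

$$x(k+1)=Ax(k)+Bu(k)+\sigma W(k)\,[Cx(k)+Du(k)].\tag{1}$$

The pair $(A,B)$ is assumed stabilizable. Subsystem $i$ is called *noisy* if $[C_{\mathcal N_i}\;D_i]\neq0$. Let $M\ge1$ be the number of noisy subsystems and $r$ their largest state dimension. The number of noise-free subsystems is arbitrary.

**Assumption 1 (Local noise statistics).** For some filtration $(\mathcal F_k)$, the vector $w(k)$ is $\mathcal F_{k+1}$-measurable and
$$\mathbb E\{w_i(k)\mid\mathcal F_k\}=0,\qquad \mathbb E\{w_i(k)^2\mid\mathcal F_k\}=1\qquad\forall i,k.$$

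We denote the class of these processes by $\mathcal W$. An input is *admissible* if each $u(k)$ is $\mathcal F_k$-measurable and square integrable.

**Remark 1.** The dependence between the noises cannot be ignored. The network $x_i^+=\sigma w_iM^{-1/2}\sum_jx_j$ is mean-square stable for $\sigma^2<1$ under independent noises, but only for $\sigma^2<1/M$ under identical noises.

### 2.2 Noise thresholds

A *controller* is a sequence of measurable maps from $(x(0),\dots,x(k))$ to $u(k)$. It *stabilizes at level $\sigma$* if, for every $w\in\mathcal W$ and every $x(0)$, its inputs are admissible and $\mathbb E\{\|x(k)\|^2\}\to0$.

Let $\sigma_{\rm opt}$ be the supremum of the levels at which some controller stabilizes. Define $\sigma_{\rm lin}$ in the same way for linear maps, which may be time-varying and have memory.

## 3 Synthesis with a separable multiplier

### 3.1 Terminal cost and controller

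Write $A_K=A+BK$ and $C_K=C+DK$. We look for $K$, $P$ and a block-diagonal multiplier $\Lambda$ such that

$$0<P\le\Lambda,\qquad A_K^\top PA_K+\sigma^2C_K^\top\Lambda C_K<P.\tag{2}$$

In the variables $E=P^{-1}$, $V=\Lambda^{-1}$ and $Y=KE$, this is the LMI

$$0<V\le E,\qquad\begin{bmatrix}E&\star&\star\\ AE+BY&E&0\\ \sigma(CE+DY)&0&V\end{bmatrix}>0,\tag{3}$$

where $\star$ is determined by symmetry. Let $\sigma_{\rm sep}$ be the supremum of the levels at which (2) is feasible.

**Proposition 1.** *If (2) holds, then $u=Kx$ stabilizes at level $\sigma$.*

*Proof.* Since $\Lambda$ is block-diagonal, $\|WC_Kx\|_\Lambda^2$ contains no product of different noises. Hence
$$\mathbb E\{\|x(k+1)\|_P^2\mid\mathcal F_k\}\le\|A_Kx(k)\|_P^2+\sigma^2\|C_Kx(k)\|_\Lambda^2,\tag{4}$$
and $\mathbb E\{\|x(k)\|_P^2\}$ decays geometrically. ∎

**Remark 2.** After scaling, $\|x\|_P^2$ is a terminal cost for any given quadratic stage cost. The terminal cost of [1] corresponds to $\Lambda=P$. Our converse requires only $\Lambda$ to be block-diagonal. It cannot hold with block-diagonal $P$, because a Schur matrix need not have a block-diagonal Lyapunov matrix.

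### 3.2 The converse

Define
$$\gamma=\begin{cases}e\,(1+2\ln M),&r=1,\\ e^2(r+2\ln M),&r>1.\end{cases}$$

The dual of (3) bounds the second moments of an adjoint state only on average. Assumption 1, however, constrains the noise along every sample path. The following lemma passes from the first kind of bound to the second at the price $\gamma$.

**Lemma 1.** *Let a vector $p_0$ and matrices $F_k$, $G_k$, $S_k\ge0$, $\Pi_k\ge0$ satisfy*
$$p_0p_0^\top\le S_0,\qquad F_kS_kF_k^\top+\Pi_k\le S_{k+1},\qquad G_{k,i}S_kG_{k,i}^\top\le\Pi_{k,ii},\tag{5}$$
*with $G_{k,i}=0$ for noise-free $i$. Then there exist $w\in\mathcal W$, with $w(k)$ conditionally Gaussian given $\mathcal F_k$, and an adapted process*
$$p(k+1)=F_kp(k)+\pi(k),\qquad p(0)=p_0,$$
*such that $\pi(k)\in\operatorname{range}\Pi_k$ and*
$$\mathbb E\{\pi(k)\mid\mathcal F_k\}=0,\qquad\sqrt\gamma\,\mathbb E\{W(k)\pi(k)\mid\mathcal F_k\}=G_kp(k),\qquad\mathbb E\{p(k)p(k)^\top\}\le S_k.\tag{6}$$

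**Theorem 1.** *Suppose that (2) is infeasible at level $\sigma$. Then there exist $w\in\mathcal W$, $x(0)$ and $c>0$ such that, at level $\sqrt\gamma\,\sigma$, every admissible input yields*
$$\mathbb E\{\|x(k)\|^2\}\ge c\qquad\forall k\ge0.$$
*The noise can be chosen so that each $w_i$ is an i.i.d. standard Gaussian sequence and $\mathbb E\{w_i(k)w_j(t)\}=0$ for all $i\ne j$ and all $k,t$. In particular,*
$$\sigma_{\rm sep}^2\le\sigma_{\rm lin}^2\le\sigma_{\rm opt}^2\le\gamma\,\sigma_{\rm sep}^2 .\tag{7}$$

**Remark 3.** The noise does not depend on the input, so it also defeats controllers that know its law. Its correlations vanish on average, but its *conditional* correlations depend on the past. The theorem makes no claim about the smaller class of noises with a constant conditional correlation matrix.

### 3.3 Distributed controllers

The gain obtained from (3) may be dense. To respect a communication pattern, we use the system level parameterization [16]:
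$$d(k)=x(k)-\sum_{\tau=1}^{N-1}\Phi_x(\tau)d(k-\tau),\qquad u(k)=\sum_{\tau=0}^{N-1}\Phi_u(\tau)d(k-\tau),$$
where $\Phi_x(0)=I$, $\Phi_x(\tau+1)=A\Phi_x(\tau)+B\Phi_u(\tau)$ and $\Phi_x(N)=0$. Let $\mathcal K$ be the set of these controllers in which prescribed blocks of $\Phi_x(\tau)$ and $\Phi_u(\tau)$ vanish. Such patterns encode communication ranges and delays. Stability here includes the controller memory and arbitrary initial values of it.

Consider a block-diagonal $V>0$ and matrices $\Psi_x(\tau),\Psi_u(\tau)$ with the prescribed zero blocks, subject to
$$\begin{gathered}\Psi_x(0)=V,\qquad\Psi_x(\tau+1)=A\Psi_x(\tau)+B\Psi_u(\tau),\qquad\Psi_x(N)=0,\\ \sigma^2\sum_{\tau<N}[C\Psi_x(\tau)+D\Psi_u(\tau)]^\top V^{-1}[C\Psi_x(\tau)+D\Psi_u(\tau)]<V.\end{gathered}\tag{8}$$
By a Schur complement, (8) is an LMI problem.

**Corollary 1.** *If (8) is feasible, then $\Phi=\Psi V^{-1}$ defines a controller in $\mathcal K$ that stabilizes at level $\sigma$. Otherwise no controller in $\mathcal K$ stabilizes at level $\sqrt\gamma\,\sigma$.*

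## 4 Ingredients for stochastic MPC

### 4.1 Cost function

Here $A,B,C,D$ may vary with time, and a subsystem counts as noisy if it is noisy at some time. Fix $x(0)=x_0$, $Q\ge0$, $Q_N\ge0$ and $R>0$. At level $\sigma$, let
$$J_\sigma(u,w)=\mathbb E\Big\{\|x(N)\|_{Q_N}^2+\sum_{t<N}\big(\|x(t)\|_Q^2+\|u(t)\|_R^2\big)\Big\}.$$
For block-diagonal $\Lambda_t\ge0$, define $P_N=Q_N$ and the Riccati recursion
$$P_t=\min_K\big[Q+K^\top RK+A_K^\top P_{t+1}A_K+\sigma^2C_K^\top\Lambda_tC_K\big].\tag{9}$$
Set
$$\hat J(\sigma)=\inf\{x_0^\top P_0x_0:\ \Lambda_t\ge P_{t+1}\ \text{for all }t<N\}.$$
For $Q,Q_N>0$, the substitution used in (3) turns this into a semidefinite program.

**Theorem 2.** *With $u$ ranging over all admissible inputs,*
$$\hat J(\sigma/\sqrt\gamma)\le\sup_{w\in\mathcal W}\inf_uJ_\sigma(u,w)\le\inf_{u(t)=K_tx(t)}\ \sup_{w\in\mathcal W}J_\sigma(u,w)\le\hat J(\sigma).$$

### 4.2 Chance constraints

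As in [1], let $u=v+K(x-z)$, where $z$ is the nominal trajectory under $v$ with $z(0)=x(0)$, and block row $i$ of $K$ involves only $\mathcal N_i$. Consider a constraint $Hx(t)\le1$, $t\ge1$, whose row vector $H$ involves a single subsystem.

Only subsystems within distance $t-1$ of it affect the error $H(x(t)-z(t))$. Restrict $H$, $A_K$, $C_K$ and $b(s)=Cz(s)+Dv(s)$ to these subsystems, and let $\gamma_{\rm loc}$ be the value of $\gamma$ for them. Define
$$\hat\Sigma(\sigma)=\inf\ \sigma^2\sum_{s<t}\|b(s)\|_{\Lambda_s}^2 .$$
The infimum is over block-diagonal $\Lambda_s\ge P_{s+1}$, where $P_t=H^\top H$ and $P_s=A_K^\top P_{s+1}A_K+\sigma^2C_K^\top\Lambda_sC_K$.

**Corollary 2.** *At level $\sigma$,*
$$\hat\Sigma(\sigma/\sqrt{\gamma_{\rm loc}})\le\sup_{w\in\mathcal W}\operatorname{var}\{Hx(t)\}\le\hat\Sigma(\sigma).$$

By Cantelli's inequality, $Hz(t)+\sqrt{\hat\Sigma(\sigma)\,p/(1-p)}\le1$ therefore implies $\Pr(Hx(t)\le1)\ge p$ for all $w\in\mathcal W$. For fixed multipliers this is a second-order cone constraint on $v$. For bounded degree and fixed $t$ and $r$, the factor $\gamma_{\rm loc}$ is bounded independently of the network size. These statements concern predictions, and we do not address recursive feasibility.

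## 5 Worst-case examples

**Theorem 3.** *There is $c>0$ such that (i) and (ii) hold for all sufficiently large $M$.*

*(i) Some network of scalar subsystems without inputs, at most $M$ of them noisy, has $\sigma_{\rm lin}^2\ge c\ln M\cdot\sigma_{\rm sep}^2$.*

*(ii) Some network of scalar subsystems, at most $M$ of them noisy, has $\sigma_{\rm opt}^2\ge c\ln M\cdot\sigma_{\rm lin}^2$.*

*(iii) If $r$ is a power of two, some network of $r^2$ subsystems of dimension $r$ without inputs has $\sigma_{\rm lin}^2\ge r\,\sigma_{\rm sep}^2$.*

*In each case the thresholds are positive and finite. Consequently, for $M\ge r^2$, the worst ratio $\sigma_{\rm opt}^2/\sigma_{\rm sep}^2$ over networks with at most $M$ noisy subsystems of dimension at most $r$ is of exact order $r+\ln M$.*

Part (i) rests on the difference between first and second moments. If the noise in a channel is proportional to its signal, the second moment can grow while the mean absolute value stays almost constant. An average of the absolute values of many such channels sees the first moment, whereas (2) sees the second. The noise could undo this effect by large jumps or by synchronizing the channels. Filters with impulse response proportional to $\tau^{-1/2}$, placed on separate time scales, prevent both.

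In part (ii), the controller must write a vector as a combination of many unit vectors, and the noise amplifies the $\ell_1$ norm of the coefficients. A nonlinear controller can keep this norm small by concentrating the coefficients, while a linear one cannot. The same construction gives the following.

**Theorem 4.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\sigma_{\rm opt}$ within a constant factor, even for scalar subsystems with rational data.*

**Remark 4.** The examples have large neighborhoods, and the one in (i) has far more noise-free than noisy subsystems. Smaller gaps are possible for restricted classes of networks.

## 6 Conclusion

When only local conditional noise moments are known, a convex design with a separable multiplier comes within a variance factor $O(r+\log M)$ of every controller. This order cannot be improved for $M\ge r^2$. Linear feedback, which is optimal when the conditional correlations are known, can itself lose the logarithmic factor.

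## References

[1] C. Mark, S. Liu. A stochastic MPC scheme for distributed systems with multiplicative uncertainty. *Automatica*, 2022. arXiv:1908.09337.

[2] C. Conte, C. N. Jones, M. Morari, M. N. Zeilinger. Distributed synthesis and stability of cooperative distributed model predictive control for linear systems. *Automatica* 69, 2016.

[3] M. Farina, L. Giulioni, R. Scattolini. Distributed predictive control of stochastic linear systems with chance constraints. *American Control Conference*, 2016.

[4] M. Athans, R. Ku, S. B. Gershwin. The uncertainty threshold principle. *IEEE Trans. Autom. Control* 22, 1977.

[5] L. El Ghaoui. State-feedback control of systems with multiplicative noise via linear matrix inequalities. *Systems Control Lett.* 24, 1995.

[6] J. Lu, R. E. Skelton. Mean-square small gain theorem for stochastic control: discrete-time case. *IEEE Trans. Autom. Control* 47, 2002.

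[7] B. Bamieh, M. Filo. An input-output approach to structured stochastic uncertainty. arXiv:1806.07473.

[8] P. Coppens, M. Schuurmans, P. Patrinos. Data-driven distributionally robust LQR with multiplicative noise. arXiv:1912.09990.

[9] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, D. Kuhn. Distributionally robust linear quadratic control. arXiv:2305.17037.

[10] J. Nylöf, D. Kuhn, J. Lygeros, G. Ferrari-Trecate. Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653.

[11] S. Treil. The gap between the complex structured singular value μ and its upper bound is infinite. Preprint, 2000.

[12] F. Blanchini, A. Megretski. Robust state feedback control of LTV systems: nonlinear is better than linear. *IEEE Trans. Autom. Control* 44, 1999.

[13] A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.* 86, 1999.

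[14] S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[15] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.

[16] J. Anderson, J. C. Doyle, S. H. Low, N. Matni. System level synthesis. *Annu. Rev. Control* 47, 2019.

[17] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.* 28, 2002.

[18] K. Varadarajan, S. Venkatesh, Y. Ye, J. Zhang. Approximating the radii of point sets. *SIAM J. Comput.* 36, 2007.

[19] J. F. Bonnans, A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[20] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.

## Appendix A. Proof of Lemma 1

Let $\zeta(k)$ and $g(k)$ be independent centered Gaussian vectors with covariances $\Pi_k$ and $I$, independent over time. Let $\mathcal F_k$ be generated by those with index below $k$. Define
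$$\xi_i=(\Pi_{k,ii}^\dagger)^{1/2}G_{k,i}\,p(k),\qquad h(k)=\gamma^{-1/2}\max_i\|\xi_i\|,\qquad\pi(k)=h(k)\zeta(k).$$
Put $a_i=\xi_i/(\sqrt\gamma\,h(k))$, with $a_i=0$ if $h(k)=0$, and
$$w_i(k)=a_i^\top(\Pi_{k,ii}^\dagger)^{1/2}\zeta_i(k)+\sqrt{1-\|a_i\|^2}\;g_i(k).$$
Given $\mathcal F_k$, the vector $w(k)$ is centered Gaussian with unit variances, and $\pi(k)$ is centered.

Let $j=\max\{1,\lceil\ln M\rceil\}$ and $q=2j$. For real $\alpha,\beta$ and a standard Gaussian $g$,
$$\mathbb E\{(\alpha+\beta g)^q\}\le(\alpha^2+(q-1)\beta^2)^j .$$
This is the linear case of Nelson's inequality [15]. It follows termwise from $\binom{2j}{2l}(2l-1)!!\le\binom jl(2j-1)^l$. For random $\alpha,\beta$ independent of $g$, Minkowski's inequality then gives
$$\|\alpha+\beta g\|_q^2\le\|\alpha\|_q^2+(q-1)\|\beta\|_q^2.\tag{A.1}$$

We show by induction that
$$\|\theta^\top p(k)\|_q^2\le(q-1)\,\theta^\top S_k\theta\quad\forall\theta,\qquad\mathbb E\{p(k)p(k)^\top\}\le S_k.\tag{A.2}$$
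The case $k=0$ follows from (5). If (A.2) holds at $k$, then (5) gives $\|\theta^\top\xi_i\|_q^2\le(q-1)\|\theta\|^2$. Raise this to the power $j$, average over a standard Gaussian $\theta\in\mathbb R^{n_i}$, and sum over the noisy $i$. This yields
$$\mathbb E\{h(k)^q\}\le\gamma^{-j}M(2j-1)^j\prod_{l=0}^{j-1}\frac{r+2l}{1+2l}\le1 .$$
The last step uses $M\le e^j$, $2j-2\le2\ln M$ and, for $r>1$, the bound $(2j-1)!!\ge(2j/e)^j$. Thus $\|h(k)\|_2\le\|h(k)\|_q\le1$. Now (A.1) and (5) give (A.2) at $k+1$.

Finally, (A.2) and (5) show that $G_{k,i}p(k)\in\operatorname{range}\Pi_{k,ii}$ almost surely. Therefore
$$\sqrt\gamma\,\mathbb E\{w_i(k)\pi_i(k)\mid\mathcal F_k\}=\Pi_{k,ii}^{1/2}\xi_i=G_{k,i}p(k).\qquad∎$$

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Let $Z=[A^\top\ \ \sigma C^\top]$ and $\mathcal S=\ker[B^\top\ \ \sigma D^\top]$. By the elimination lemma [14, Sec. 2.6.2], (3) has a solution whenever
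$$V>0,\qquad E-V>0,\qquad\operatorname{diag}(E,V)-Z^\top EZ>0\ \text{ on }\mathcal S .$$
This homogeneous system is therefore infeasible. Separate the range of its linear map from the positive definite cone. We obtain matrices $\Theta,\Pi,\Xi\ge0$, not all zero, with $\Theta$ block-diagonal and $\operatorname{range}\Xi\subseteq\mathcal S$, such that
$$S:=Z\Xi Z^\top=\Xi^{(1)}+\Pi,\qquad\Pi_{ii}=\Theta_{ii}+\Xi^{(2)}_{ii}.$$
Here $\Xi^{(1)}$ and $\Xi^{(2)}$ are the two principal halves of $\Xi$. If $S=0$, these identities force $\Pi$, $\Theta$ and $\Xi$ to vanish. Hence $S\ne0$.

Define $\begin{bmatrix}F\\G\end{bmatrix}=\Xi Z^\top S^\dagger$. Since $\Xi Z^\top S^\dagger Z\Xi\le\Xi$, we have $FSF^\top+\Pi\le S$ and $G_iSG_i^\top\le\Pi_{ii}$. Moreover,
$$(A^\top F+\sigma C^\top G)p=p\quad\forall p\in\operatorname{range}S,\qquad B^\top F+\sigma D^\top G=0.\tag{B.1}$$
Setting $G_i=0$ for noise-free $i$ preserves all these relations.

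Choose $p_0\ne0$ with $p_0p_0^\top\le S$ and apply Lemma 1 with constant data. Then $p(k)\in\operatorname{range}S$ almost surely. At level $\sqrt\gamma\,\sigma$ and for any admissible input, (6) and (B.1) give
$$\mathbb E\{p(k+1)^\top x(k+1)\mid\mathcal F_k\}=(Fp)^\top(Ax+Bu)+\sigma(Gp)^\top(Cx+Du)=p(k)^\top x(k).$$
With $x(0)=p_0$, the Cauchy–Schwarz inequality yields $\mathbb E\{\|x(k)\|^2\}\ge\|p_0\|^4/\operatorname{tr}S$ for all $k$.

It remains to remove the unconditional correlations. Let $\Gamma_k=\mathbb E\{w(k)w(k)^\top\}\le|\mathcal N|I$ and $\epsilon=1/(|\mathcal N|+1)$. Toss an independent $\mathcal F_0$-measurable coin. With probability $\epsilon$, use the noise above. Otherwise, use independent centered Gaussian vectors with covariances $(I-\epsilon\Gamma_k)/(1-\epsilon)$, which are positive semidefinite with unit diagonal.

The mixture has covariance $I$ at each time, and each $w_i(k)$ is standard Gaussian given $\mathcal F_k$. This gives the stated noise properties. The lower bound persists with the factor $\epsilon$. Applying it to every $\sigma>\sigma_{\rm sep}$, together with Proposition 1, gives (7). ∎

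**Corollary 1.** With $G_\tau=C\Phi_x(\tau)+D\Phi_u(\tau)$, the closed loop is equivalent to the shift register
$$d(k+1)=\sigma W(k)\sum_{\tau<N}G_\tau d(k-\tau).$$
Right multiplication by a block-diagonal matrix preserves zero blocks. So (8) states that some controller in $\mathcal K$ satisfies
$$\sigma^2\sum_\tau G_\tau^\top\Lambda G_\tau<\Lambda,\qquad\Lambda=V^{-1}.\tag{B.2}$$
The vectors $d(k)$, $k\ge1$, are martingale differences. For $k\ge N$ this gives
$$\mathbb E\{\|d(k+1)\|_\Lambda^2\}=\sigma^2\sum_\tau\mathbb E\{\|G_\tau d(k-\tau)\|_\Lambda^2\}.$$
Summing over $k$ shows that (B.2) implies $\sum_k\mathbb E\{\|d(k)\|^2\}<\infty$.

Conversely, the register is a network without inputs and with at most $M$ noisy subsystems. If it is stable at level $\sqrt\gamma\,\sigma$, it satisfies (2) at level $\sigma$ by Theorem 1. Iterating (2) $N$ times and restricting to the first register entry gives (B.2). ∎

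## Appendix C. Proofs of Theorem 2 and Corollary 2

**Theorem 2.** The last inequality follows by backward induction as in (4), and the middle one is immediate. For the first, we show that $\sup_w\inf_uJ_{\sqrt\gamma\sigma}\ge\hat J(\sigma)$.

For $\epsilon>0$, minimize $x_0^\top P_0x_0+\epsilon\sum_t\operatorname{tr}\Lambda_t$ subject to $\Lambda_t\ge P_{t+1}$. The objective is coercive, so the minimum $f_\epsilon$ is attained. Also $f_\epsilon\to\hat J(\sigma)$ as $\epsilon\to0$.

Let $K_t$ attain (9), and put $F_t=A_{K_t}$ and $G_t=\sigma C_{K_t}$. Near feasible points $P_t$ is smooth in the multipliers, with
$$dP_t=F_t^\top dP_{t+1}F_t+G_t^\top d\Lambda_tG_t .$$
Choosing $d\Lambda_t=c_tI$ backwards in time makes every $d\Lambda_t-dP_{t+1}$ positive definite. Thus Robinson's constraint qualification holds, and Lagrange multipliers exist at the minimizer [19, Thm. 3.9]. These are matrices $\Pi_t\ge0$ with $(\Lambda_t-P_{t+1})\Pi_t=0$. With $S_0=x_0x_0^\top$ and $S_{t+1}=F_tS_tF_t^\top+\Pi_t$, stationarity reads
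$$\Pi_{t,ii}=G_{t,i}S_tG_{t,i}^\top+\epsilon I.\tag{C.1}$$

Apply Lemma 1 with $p_0=x_0$. Since $\pi(t)\in\operatorname{range}\Pi_t$, we have $P_{t+1}\pi(t)=\Lambda_t\pi(t)$. As $W(t)$ commutes with $\Lambda_t$, (6) gives
$$\begin{aligned}\mathbb E\{x(t+1)^\top P_{t+1}p(t+1)\mid\mathcal F_t\}&=(Ax+Bu)^\top P_{t+1}F_tp+\sigma(Cx+Du)^\top\Lambda_tG_tp\\&=x^\top P_tp-x^\top Qp-u^\top RK_tp .\end{aligned}$$
The second equality uses $RK_t+B^\top P_{t+1}F_t+\sigma D^\top\Lambda_tG_t=0$.

Consider the semidefinite inner product on trajectories defined by the cost. By telescoping, the product of $(x,u)$ with $(p,K_tp)$ equals $x_0^\top P_0x_0\ge\hat J(\sigma)$. By (6), the squared norm of $(p,K_tp)$ is at most
$$\operatorname{tr}(Q_NS_N)+\sum_t\operatorname{tr}\big((Q+K_t^\top RK_t)S_t\big)=f_\epsilon .$$
This equality holds because (9), (C.1) and complementarity show that summand $t$ equals $\operatorname{tr}(P_tS_t)-\operatorname{tr}(P_{t+1}S_{t+1})+\epsilon\operatorname{tr}\Lambda_t$.

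Expanding the squared distance between the two trajectories gives $J_{\sqrt\gamma\sigma}(u,w)\ge2\hat J(\sigma)-f_\epsilon$ for every admissible $u$. Now let $\epsilon\to0$. ∎

**Corollary 2.** The error $e=x-z$ obeys $e(s+1)=A_Ke(s)+\sigma W(s)[C_Ke(s)+b(s)]$ with $e(0)=0$. Restrict it as in Section 4.2 and append a noise-free constant state equal to one. Apply Theorem 2 without inputs, with $Q=0$ and terminal cost $(He)^2$.

Feasible multipliers for the augmented system restrict to feasible $\Lambda_s$ with the same value. Conversely, an arbitrarily small perturbation makes all $\Lambda_s>P_{s+1}$, and the multiplier of the constant state can then be taken large enough at no cost. Hence $\hat J=\hat\Sigma$. ∎

## Appendix D. Proof of Theorem 3(i)

A *module* $\mathcal G$ is an acyclic network of scalar subsystems driven by a scalar input $Y$. Each subsystem forms a linear combination $y$ of $Y$ and of preceding states. It updates either by $x^+=y$, or by $x^+=\sigma yw$ with its own noise. The output $\mathcal GY$ is a linear combination of $Y$ and the states. We set $\sigma=1$ in Steps 1–5.

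A module has a finite memory $\mu$. Since $\|yw\|_2=\|y\|_2$, there is a constant $C$ such that, for adapted $Y$,
$$\|(\mathcal GY)(t)\|_2\le C\max_{t-\mu\le\tau\le t}\|Y(\tau)\|_2 .\tag{D.1}$$
This holds for $t\ge\mu$, and for all $t$ if the initial state is zero. The *step response* $G$ is the output for $Y\equiv1$ from the zero state. For a nonnegative function $X$ of step responses, put
$$\langle X\rangle=\limsup_{T\to\infty}\ \sup_{w\in\mathcal W}\ \frac1T\sum_{t<T}\mathbb E\{X(t)\}.$$
We call $Y$ *$\delta$-slow* if $\|Y(t+1)-Y(t)\|_2\le\delta$.

**Step 1: Slow inputs.** Fix $\mathcal G$ and $\eta>0$. We claim that there are $B$ and $C'$ with the following property. Let $Y$ be adapted and $\delta$-slow on $[t_0,t_0+\mu+B)$, and let $I=[t_0+\mu,t_0+\mu+B)$. Then, for $p=1,2$,
$$\Big(\frac1B\sum_{t\in I}\mathbb E\{|(\mathcal GY)(t)|^p\}\Big)^{1/p}\le\big(\langle|G|^p\rangle+\eta\big)^{1/p}\|Y(t_0)\|_p+C'\delta .\tag{D.2}$$
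For $p=1$, the same holds with $G(t)Y(t)$ in place of $(\mathcal GY)(t)$.

To prove this, choose $B$ so that the mean of $\mathbb E\{|G(t)|^p\}$ over $[\mu,\mu+B)$ is at most $\langle|G|^p\rangle+\eta$ for all $w$. The class $\mathcal W$ is invariant under shifting time by $t_0$ and conditioning on an event of $\mathcal F_{t_0}$. So the same bound holds on $I$ conditionally on $\mathcal F_{t_0}$. This proves (D.2) for $Y(t_0)G(t)$, without the error term.

On $I$, the difference $(\mathcal GY)(t)-Y(t_0)G(t)$ is the response to $Y-Y(t_0)$, so it has $L^2$ norm $O(\delta)$ by (D.1). The product $G(t)(Y(t)-Y(t_0))$ has $L^1$ norm $O(\delta)$ by Cauchy–Schwarz. The claim follows.

If $Y$ is a $\delta$-slow step response, averaging over $t_0$ gives
$$\langle|\mathcal GY|^p\rangle^{1/p}\le\big(\langle|G|^p\rangle+\eta\big)^{1/p}\langle|Y|^p\rangle^{1/p}+C'\delta,\qquad\langle|GY|\rangle\le\big(\langle|G|\rangle+\eta\big)\langle|Y|\rangle+C'\delta.\tag{D.3}$$

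**Step 2: Construction.** Fix an integer $\ell\ge1$. Put $\kappa=4^{\ell-1}$ and $\eta_l=(64\kappa)^{l-\ell}$ for $0\le l\le\ell$. For $1\le l\le\ell$, put
$$T_l=2^{3-l}\kappa,\qquad\epsilon_l=\eta_{l-1}/36,\qquad m_l=T_l/\epsilon_l,\qquad\nu_l=\lceil2e^{2T_l}/\eta_l\rceil .$$
Each $m_l$ is an integer larger than one.

Let $(\mathcal D_0Y)(t+1)=\sigma Y(t)w(t)$. Given $\mathcal D_{l-1}$, a *stage* of length $L$ is the module
$$Y\mapsto Y(t)+\sum_{\tau=1}^Lh_\tau\,(\mathcal D_{l-1}Y)(t+1-\tau),\qquad h_\tau=\frac{c_L}{\sqrt\tau},\qquad\sum_\tau h_\tau^2=\epsilon_l .$$
Note that $c_L\to0$ as $L\to\infty$. A *chain* consists of $m_l$ stages in series, each with its own length and its own copy of $\mathcal D_{l-1}$. With $\nu_l$ chains $\mathcal C_i$ and new noises, define
$$(\mathcal D_lY)(t+1)=\frac\sigma{\nu_l}\sum_{i=1}^{\nu_l}(\mathcal C_iY)(t)\,w_i(t).$$
This output is the average of the states of $\nu_l$ noisy *output subsystems*.

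Let $G_i$ be the step response of $\mathcal C_i$, and let $a_l=\nu_l^{-1}\sum_i|G_i|$, with $a_0\equiv1$. The step response $d$ of $\mathcal D_l$ is a martingale difference sequence with $\mathbb E\{d(t+1)^2\mid\mathcal F_t\}\le a_l(t)^2$. Also $\mathbb E\{a_l\}\ge1$, because $\mathbb E\{G_i\}=1$. We choose the lengths inductively so that
$$\langle a_l^2\rangle\le1+\eta_l,\qquad\text{and hence}\qquad\langle(a_l-1)^2\rangle\le\eta_l.\tag{D.4}$$
This is trivial for $l=0$. Assume it for $l-1$, and write $\epsilon=\epsilon_l$.

**Step 3: One stage.** Let $Y$ be the step response of a stage and $d$ that of its copy of $\mathcal D_{l-1}$. By orthogonality, $\langle Y^2\rangle\le1+2\epsilon$. The filter has total variation $2c_L$, so $Y$ is $O(c_L)$-slow.

Split $d=d'+d''$, where $d'(t+1)=d(t+1)/\max\{1,a_{l-1}(t)\}$. Both parts are martingale differences. The first has conditional variance at most one, and $\langle d''^2\rangle\le\eta_{l-1}$.

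Split each term $X_\tau=h_\tau d'(t+1-\tau)$ according to whether $|X_\tau|\le\sqrt\epsilon$, and center both parts conditionally. Then
$$Y(t)=1+S^\flat+S^\sharp+S'',$$
where the three sums collect the small parts, the large parts and the terms with $d''$. We bound them in turn.

- The terms of $S^\flat$ are bounded by $2\sqrt\epsilon$ and have conditional variances at most $h_\tau^2$. Adding one of them raises the fourth moment of the partial sum by at most $(6+8+4)\epsilon h_\tau^2$. So $\mathbb E\{(S^\flat)^4\}\le18\epsilon^2$.
- For real $y$, we have $\sum_\tau h_\tau|y|\,\mathbb 1\{h_\tau|y|>\sqrt\epsilon\}\le2c_L^2y^2/\sqrt\epsilon$. In the sum over $t$, group the terms by the sample of $d'$ they contain. This gives $\langle|S^\sharp|\rangle\le4c_L^2/\sqrt\epsilon$.
- By orthogonality, $\langle S''^2\rangle\le\epsilon\eta_{l-1}$.

The negative part of $Y$ is at most
$$(|S^\flat|-\tfrac12)_++(|S''|-\tfrac12)_++|S^\sharp|\le(S^\flat)^4+\tfrac12S''^2+|S^\sharp|.$$
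Since $\mathbb E\{Y\}=1$ and $36\epsilon=\eta_{l-1}$, we obtain
$$\langle|Y|\rangle\le1+2\epsilon\eta_{l-1}+8c_L^2/\sqrt\epsilon .$$

**Step 4: Chains.** Choose the lengths in a chain from the last stage to the first. Take each so large that the error terms in Step 3 and in (D.3), applied to the stages already fixed, are as small as desired. Since $1+x<e^x$ for $x>0$, the step response $G$ of the chain can be made to satisfy
$$\langle|G|\rangle<e^{2T_l\eta_{l-1}},\qquad\langle G^2\rangle<e^{2T_l}.$$

By (D.1) and orthogonality, the inputs and outputs of all copies of $\mathcal D_{l-1}$ in the chain have $L^2$ bounds that do not depend on these lengths. Thus $G$ is arbitrarily slow if all the lengths are large.

Choose the $\nu_l$ chains one after another, each sufficiently slow relative to those before it. The second part of (D.3) then gives $\langle|G_iG_j|\rangle\le e^{4T_l\eta_{l-1}}$ for $i\ne j$. As $4T_l\eta_{l-1}\le\eta_l/4$,
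$$\langle a_l^2\rangle\le e^{2T_l}/\nu_l+e^{\eta_l/4}\le1+\eta_l .$$
This proves (D.4).

**Step 5: The loop is stable at level one.** Close the loop by
$$d=\mathcal D_\ell s,\qquad s(t)=\frac1{2\sqrt L}\sum_{\tau=0}^{L-1}d(t-\tau).$$
Since $d(t)$ depends only on earlier values of $s$, this is a network of the form (1). It has no inputs, and $A$ is nilpotent.

Take $B$ from Step 1 for $\mathcal D_\ell$ and $\eta=\frac12$, and let $L\ge2\mu$ be a multiple of $B$. For $t\ge3L$, let $U$ be the maximum of $\|s(\tau)\|_2$ over $t-3L\le\tau<t$. By (D.1), $s$ is $(CU/\sqrt L)$-slow on $[t-L+1-\mu,\,t]$. Orthogonality, (D.2) and (D.4) give
$$\|s(t)\|_2^2=\frac1{4L}\sum_{\tau=0}^{L-1}\|d(t-\tau)\|_2^2\le\frac14\Big(\sqrt{5/2}+\frac{CC'}{\sqrt L}\Big)^2U^2\le\frac34U^2$$
for large $L$. Hence $s$, and with it every state, tends to zero in mean square for all $w\in\mathcal W$. So $\sigma_{\rm lin}\ge1$.

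**Step 6: Condition (2) fails for $\sigma^2=1/\kappa$.** We build a stationary comparison process. Give every copy of every $\mathcal D_l$ its own standard Gaussian white sequence $g$ on $\mathbb Z$, independent of the others. Replace the updates of all its output subsystems by $x^+=bg$.

For the outermost copy take $b=2$, so that $s$ has variance one. For any other copy take $b^2=\sigma^2\mathbb E\{y^2\}$, where $y$ is the output of any of its chains, or its input if $l=0$.

Each stage then adds an independent term to its input. A chain of level $l$ therefore multiplies the variance by
$$\rho_l=(1+\epsilon_l\sigma^2\rho_{l-1})^{m_l}\ge\tfrac14(T_l\sigma^2\rho_{l-1})^2,\qquad\rho_0=1 .$$
Induction gives $\rho_l\ge4^l$, so $\sigma^2\rho_\ell\ge4$. Thus $b^2\le\sigma^2\mathbb E\{y^2\}$ holds for the outermost copy as well.

We have obtained a nonzero stationary process $x^+=Ax+\omega$, in which $\omega$ is centered and independent of $x$, and $\mathbb E\{\omega_i^2\}\le\sigma^2\mathbb E\{(Cx)_i^2\}$ for all $i$. Here $C$ is the matrix in (1). If (2) held, then
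$$\mathbb E\{\|x^+\|_P^2\}\le\mathbb E\{\|Ax\|_P^2+\sigma^2\|Cx\|_\Lambda^2\}<\mathbb E\{\|x\|_P^2\},$$
contradicting stationarity. So $\sigma_{\rm sep}^2\le1/\kappa$.

**Step 7: Size.** The number $M_l$ of noisy subsystems in $\mathcal D_l$ satisfies $M_0=1$ and $M_l=\nu_l(1+m_lM_{l-1})$. Hence
$$\ln M_\ell\le\sum_{l=1}^\ell\big(2T_l+O(\ell^2)\big)\le16\kappa+O(\ell^3)\le17\kappa$$
for large $\ell$. Given a large $M$, take the largest $\ell$ with $17\kappa\le\ln M$. Then $M_\ell\le M$ and $\sigma_{\rm lin}^2/\sigma_{\rm sep}^2\ge\kappa\ge(\ln M)/68$. ∎

## Appendix E. Proofs of Theorem 3(ii), (iii) and Theorem 4

Let $U=[a_1\cdots a_m]\in\mathbb R^{\nu\times m}$ have full row rank, and put
$$\omega=\min_{\|\theta\|=1}\max_j|a_j^\top\theta| .$$
Let $v_1,\dots,v_b\in\{\pm1\}^\nu$ be such that the coordinates of a uniformly chosen $v_l$ are unbiased and 4-wise independent. Consider scalar subsystems whose states are the numbers $x_{jl}$ and the entries of $\alpha\in\mathbb R^\nu$ and $\beta\in\mathbb R^m$, with
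$$\alpha^+=\xi:=\frac1b\sum_{j,l}x_{jl}v_l,\qquad\beta^+=u,\qquad x_{jl}^+=\sigma y_jw_{jl},\qquad y:=U^\dagger\alpha+(I-U^\dagger U)\beta .$$
Then $Uy(k+1)=\xi(k)$, and the input $u(k)$ can select any solution $y(k+1)$ of this equation. We claim that
$$\omega\le\sigma_{\rm opt}\le\sqrt3\,\omega.\tag{E.1}$$

By linear programming duality, the least $\ell_1$ norm of a solution is at most $\|\xi(k)\|/\omega$. Select the $\ell_1$ minimizer of least Euclidean norm. The inequalities of Bessel and Minkowski give
$$\mathbb E\{\|\xi(k+2)\|^2\mid\mathcal F_{k+1}\}\le\frac{\sigma^2}b\sum_l\mathbb E\Big\{\Big(\sum_jy_jw_{jl}\Big)^2\Bigm|\mathcal F_{k+1}\Big\}\le\sigma^2|y(k+1)|_1^2\le\frac{\sigma^2}{\omega^2}\|\xi(k)\|^2 .$$
So this controller stabilizes at every $\sigma<\omega$.

For the upper bound, let $\theta$ attain $\omega$ and put $c_j=a_j^\top\theta/\omega$. With independent standard Gaussian white sequences $g,g'$ and the convention $\operatorname{sign}0=1$, take
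$$w_{jl}=c_j\operatorname{sign}(v_l^\top\theta)\,g+\sqrt{1-c_j^2}\;g' .$$
The numbers $v_l^\top\theta$ have second moment one and fourth moment at most three. By Hölder's inequality their mean absolute value is at least $1/\sqrt3$. Thus every admissible input yields
$$\|\theta^\top\xi(k+2)\|_2\ge\frac\sigma{\sqrt3\,\omega}\|\theta^\top\xi(k)\|_2 .$$
This proves (E.1).

**Theorem 3(ii).** Let the $a_j$ form a $\frac12$-net of the unit sphere with $m\le5^\nu$, and let the $v_l$ be all sign vectors. Then $\omega\ge7/8$, and at most $10^\nu$ subsystems are noisy.

Fix a linear controller. Take $w_{jl}(k)=\operatorname{sign}(y_j(k))\,v_l^\top g(k)/\sqrt\nu$, with independent standard Gaussian vectors $g(k)$. Then $\xi(k+1)=\sigma|y(k)|_1\,g(k)/\sqrt\nu$. By linearity, $y(k+2)=y^0+Lg(k)$ with $\mathcal F_k$-measurable $y^0$ and $L$, and $UL=\sigma|y(k)|_1I/\sqrt\nu$. Writing $L_j$ for the rows of $L$,
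$$\mathbb E\{|y(k+2)|_1\mid\mathcal F_k\}\ge\sqrt{\tfrac2\pi}\sum_j\|L_j\|\ge\sqrt{\tfrac2\pi}\operatorname{tr}(UL)=\sigma\sqrt{\tfrac{2\nu}\pi}\;|y(k)|_1 .$$
Hence $\sigma_{\rm lin}^2\le\pi/(2\nu)$, while $\sigma_{\rm opt}\ge7/8$. Take $\nu=\lfloor\log_{10}M\rfloor$. ∎

**Theorem 3(iii).** Let $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $Z=\operatorname{diag}(1,-1)$. Let $O_1,\dots,O_M$, with $M=r^2$, be the $r\times r$ Kronecker products of $I$, $X$, $Z$ and $XZ$. These matrices are orthogonal and satisfy $\sum_iO_i\xi\xi^\top O_i^\top=r\|\xi\|^2I$.

Consider $x_i^+=\sigma O_i\xi\,w_i$ with $\xi=M^{-1}\sum_jx_j$. Then $\|\xi^+\|^2\le\sigma^2M^{-2}r\|\xi\|^2\|w\|^2$, so $\mathbb E\{\|\xi^+\|^2\}\le\sigma^2\mathbb E\{\|\xi\|^2\}/r$. Thus $\sigma_{\rm lin}^2\ge r$.

Evaluating (2) at $x=(\xi,\dots,\xi)$ gives $\sigma^2\sum_i\|O_i\xi\|_{\Lambda_{ii}}^2<\sum_i\|\xi\|_{\Lambda_{ii}}^2$. Summing over an orthonormal basis of vectors $\xi$ yields $\sigma<1$, so $\sigma_{\rm sep}\le1$.

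In all three examples $A$ is nilpotent, so $\sigma_{\rm sep}>0$. The bounds above and (7) make all thresholds finite. The last statement of Theorem 3 follows from (7), (i) and (iii). ∎

**Theorem 4.** The width of a finite point set is the least distance between two parallel hyperplanes that enclose it. For rational points in unbounded dimension, approximating it within any constant factor is NP-hard [17]; see also [18].

Sets of width zero are recognized by a rank computation. For any other set, let the $a_j$ be its pairwise differences, so that $\omega$ is its width. Suitable vectors $v_l$ with $b=O(\nu^2)$ can be computed in polynomial time [20]. The network then has polynomial size and rational data. By (E.1), a constant-factor approximation of $\sigma_{\rm opt}$ would give one of the width. ∎
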